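# Every separable real Daugavet space has an equivalent Daugavet norm that is uniformly convex in every direction, with applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that every separable real Banach space with the Daugavet property has, for each $\varepsilon>0$, a $(1+\varepsilon)$-equivalent norm that keeps this property and is uniformly convex in every direction. Such norms have normal structure and are residual among the equivalent Daugavet norms. This renorming does not provide smoothness. A second construction shows that every smooth and uniformly convex real Banach space is 1-complemented in a smooth Daugavet space that is uniformly convex in every direction. The problem comes from an estimate for strongly positive operators used in viscosity methods. That estimate fails in every uniformly convex space of dimension at least two, but in our spaces it holds for weakly compact perturbations of the identity.

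*2020 Mathematics Subject Classification.* 46B03; 46B04; 46B20; 47H09; 47H10.

*Key words and phrases.* Daugavet property; uniform convexity in every direction; normal structure; strongly positive operator.

## 1. Introduction

All Banach spaces below are real and nonzero. We write $B_E$ and $S_E$ for the closed unit ball and the unit sphere of $E$, and $J$ for the normalized duality mapping. The space $E$ is

(i) *smooth* if $J$ is single-valued;

(ii) *uniformly convex* if $x_n,y_n\in B_E$ and $\|x_n+y_n\|\to2$ imply $x_n-y_n\to0$;

(iii) *uniformly convex in every direction* (UCED) if the implication in (ii) holds whenever all the $x_n-y_n$ are multiples of one vector;

(iv) a *Daugavet space*, or a space with the *Daugavet property*, if every bounded rank-one operator $K$ on $E$ satisfies
$$\|I+K\|=1+\|K\|.\tag{1}$$

The standard Daugavet spaces are $C[0,1]$ and $L_1[0,1]$. A bounded linear operator $M$ is *strongly positive with coefficient* $\bar\gamma>0$ if $\langle Mx,j\rangle\ge\bar\gamma\|x\|^2$ for all $x\in E$ and $j\in Jx$.

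Okeke, Ogbuisi and Mewomo [15] approximate zeros of accretive operators in smooth and uniformly convex spaces by means of the curve
$$x_t=t\eta f(x_t)+(I-tM)Tx_t,\tag{2}$$
where $T$ is nonexpansive, $f$ is a Meir–Keeler contraction and $M$ is strongly positive. Their argument uses the estimate
$$\|I-\rho M\|\le1-\rho\bar\gamma,\tag{3}$$
stated in [15, Lemma 2.3] for $0<\rho\le\|M\|^{-1}$. It is classical for self-adjoint operators on Hilbert space. Cai and Hu [4] obtained it in Banach spaces under a more restrictive definition of strong positivity.

Without such a restriction, (3) conflicts with uniform convexity, even when $M-I$ has rank one. For these $M$, the validity of (3) for all $\rho\in(0,1]$ is equivalent to the Daugavet property (Proposition 4.1). One is therefore led to ask how much uniform convexity a Daugavet space can have. For fixed point theory the natural target is (iii), which still gives normal structure and uniqueness of asymptotic centres.

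In 1996, Kadets [9] asked whether a Daugavet space can even be strictly convex. Kadets, Martín, Merí and Payá [10] showed that its ball has no point of weak local uniform rotundity. Nygaard, Põldvere, Troyanski and Viil [14] considered the weaker diameter two property. They proved that it is incompatible with UCED in spaces admitting a norm-one finite-codimensional projection.

Recently, Dantas, Kaasik and Perreau [5] answered Kadets' question. They renormed $L_1[0,1]$ by
$$u\longmapsto\int_0^1\Big(\sum_{k\in\mathbb Z}a_k|u(\tau^ks)|^2\Big)^{1/2}ds,$$
with $\tau$ ergodic, and obtained a smooth, weakly midpoint locally uniformly rotund Daugavet space. Their argument uses the measure structure of $L_1$.

We show that the Daugavet property alone suffices for a strictly convex Daugavet renorming of a separable space, and that the new norm can be UCED (Theorem 3.4). We then obtain smoothness together with UCED on a space built over any smooth and uniformly convex space (Theorem 3.7). We know of no earlier UCED space with even the diameter two property, and of no earlier strictly convex Daugavet norm on $C[0,1]$.

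## 2. Preliminaries

**Lemma 2.1.** (see [11, 16]) *The following are equivalent.*

(a) *$E$ has the Daugavet property.*

(b) *For all $f\in S_{E^*}$, $y\in S_E$ and $\tau>0$, some $c\in B_E$ satisfies $f(c)>1-\tau$ and $\|c+y\|>2-\tau$.*

(c) *For all $y\in S_E$ and $\tau>0$, the set $\{c\in B_E:\|c+y\|>2-\tau\}$ is weakly dense in $B_E$.*

(d) *Every weakly compact operator $K$ on $E$ satisfies* (1).

For $0<\delta<1$, call $c\in B_E$ *$\delta$-orthogonal* to a subspace $F$ if
$$\|y+tc\|\ge(1-\delta)(\|y\|+|t|)\qquad(y\in F,\ t\in\mathbb R).$$
The next consequence of Lemma 2.1 is well known.

**Lemma 2.2.** *If $E$ is a Daugavet space and $F\subset E$ is finite-dimensional, then the vectors $\delta$-orthogonal to $F$ are weakly dense in $B_E$.*

*Proof.* We may assume $F\ne\{0\}$. The sets in Lemma 2.1(c) are relatively weakly open and dense. Intersect them over a finite $\delta/2$-net of $S_F$, with $\tau=\delta/2$. Each $c$ in the resulting dense set satisfies $\|c+y\|>2-\delta$ for all $y\in S_F$. A functional norming $c+y$ exceeds $1-\delta$ at both $c$ and $y$, which gives the inequality. □

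**Lemma 2.3.** (see [2, §9]) *For a bounded operator $K$ on $E$,*
$$\omega(K):=\sup\{\langle Kx,j\rangle:x\in S_E,\ j\in Jx\}=\lim_{t\downarrow0}\frac{\|I+tK\|-1}{t}.$$

**Theorem 2.4.** (see [6, 12, 18]) *A UCED space has normal structure. Hence every nonexpansive self-map of a nonempty weakly compact convex subset of it has a fixed point.*

## 3. Main results

Let $\mathcal L$ be the set of linear operators $T:E\to\ell_\infty$ with $\|T\|\le1$. We identify $T$ with its sequence of coordinate functionals, which lie in $B_{E^*}$. We write $\|T\|_F$ for the norm of the restriction of $T$ to $F$, and $[u,w]$ for a line segment.

**Lemma 3.1.** *Let $F\subset E$ be finite-dimensional and $0<\delta<1$.*

(a) *Each $v\in B_F$ has a weakly open neighbourhood $W$ with the following property. For every $T\in\mathcal L$ there is $S\in\mathcal L$ with $\|S-T\|_F\le\delta$ and $\|Sc-Tv\|_\infty\le\delta$ for all $c\in W$.*

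(b) *If $c$ is $\delta$-orthogonal to $F$, $T\in\mathcal L$ and $\|w\|_\infty\le1$, then some $S\in\mathcal L$ satisfies $S=(1-\delta)T$ on $F$ and $Sc=(1-\delta)w$.*

*Proof.* (a) Choose a finite set $\Phi\subset B_{E^*}$ whose restrictions form a $\delta/2$-net of $B_{F^*}$. Put
$$W=\{c:|\phi(c-v)|<\delta/2\text{ for all }\phi\in\Phi\}.$$
Obtain $S$ by replacing each coordinate of $T$ with a member of $\Phi$ that is $\delta/2$-close to it on $F$.

(b) The map $y+tc\mapsto(1-\delta)(Ty+tw)$ has norm at most one on $F\oplus\mathbb Rc$. Extend each coordinate by the Hahn–Banach theorem. □

Part (b) prescribes the value of an operator at one vector, but may give it unsuitable values at others. The next lemma, which is the main tool, removes this difficulty by reaching the prescribed value in many small steps.

**Lemma 3.2.** *Let $E$ be a Daugavet space and $F\subset E$ finite-dimensional. Let $r\ge1$, $x\in rB_F$ and $\eta>0$, and let $U$ be a weakly open set containing $x$. There is a finite set $\Lambda\subset U\cap rB_E$ with $\operatorname{dist}(x,\operatorname{co}\Lambda)\le\eta$ and the following property. For all $T\in\mathcal L$, $w\in B_{\ell_\infty}$ and $c\in\Lambda$, some $S\in\mathcal L$ satisfies*
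$$\|S-T\|_F\le\eta,\qquad\|Sc-w\|_\infty\le\eta,\qquad\operatorname{dist}(Sc',[Tx,w])\le\eta\quad(c'\in\Lambda).$$

*Proof.* By scaling we may assume $r=1$, and we may take $\eta<1$. Fix $\lambda=\eta/4$. We prove the following assertion by induction on $L\ge0$.

$(H_L)$: For all $F,x,U$ as above and $0<\delta<1$, there is a finite $\Lambda\subset U\cap B_E$ with $\operatorname{dist}(x,\operatorname{co}\Lambda)\le\delta$ such that, for all $T,w,c$ as above, some $S\in\mathcal L$ satisfies
$$\begin{aligned}
\|S-T\|_F&\le\delta,\\
\|Sc-w\|_\infty&\le(1-\lambda)^L\|Tx-w\|_\infty+\delta,\\
\operatorname{dist}(Sc',[Tx,w])&\le2\lambda+\delta\qquad(c'\in\Lambda).
\end{aligned}$$

The lemma follows on taking $\delta=\eta/2$ and $L$ with $2(1-\lambda)^L\le\eta/2$. For $(H_0)$, take $\Lambda=\{x\}$ and $S=T$. Now assume $(H_L)$, let $F,x,U,\delta$ be given, and put $\alpha=\delta/4$.

First we construct $\Lambda$. Let $W$ be given by Lemma 3.1(a) for $(F,x,\alpha)$. By Lemma 2.2 and Mazur's theorem there are $v_1,\dots,v_m\in U\cap W\cap B_E$, each $\alpha$-orthogonal to $F$, whose convex hull is within $\alpha$ of $x$. Put $\beta=\alpha/m$ and $F_1=\operatorname{span}(F,v_1,\dots,v_m)$. For $i=1,\dots,m$ in turn:

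- take $W_i$ from Lemma 3.1(a) for $(F_i,v_i,\beta)$;
- take $\Lambda_i$ from $(H_L)$ for $(F_i,v_i,U\cap W_i,\beta)$;
- put $F_{i+1}=\operatorname{span}(F_i,\Lambda_i)$.

Then $\Lambda=\bigcup_i\Lambda_i$ lies in $U\cap B_E$, and $\operatorname{dist}(x,\operatorname{co}\Lambda)\le2\alpha$.

Next, let $T$, $w$ and $c\in\Lambda_l$ be given. Apply Lemma 3.1 to $T$, with the subspace $F$ and the tolerance $\alpha$. Let $S^a$ come from (a) at $x$, and $S^b$ from (b) at $v_l$. Put
$$S_0=(1-\lambda)S^a+\lambda S^b,\qquad u=(1-\lambda)Tx+\lambda w.$$
Then $S_0\in\mathcal L$ and
$$\|S_0-T\|_F\le\alpha,\qquad\|S_0v_l-u\|_\infty\le\alpha,\qquad\|S_0v_i-Tx\|_\infty\le2\lambda+\alpha\quad(1\le i\le m).\tag{4}$$

For $i=1,\dots,m$, obtain $S_i$ from $S_{i-1}$ as follows. If $i\ne l$, use the property of $W_i$. If $i=l$, use the property of $\Lambda_l$ with the given $w$ and $c$. In both cases $\|S_i-S_{i-1}\|_{F_i}\le\beta$, so
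$$\|S_j-S_i\|_{F_{i+1}}\le\alpha\qquad(0\le i\le j\le m).\tag{5}$$

We check that $S=S_m$ works. By (4) and (5), $\|S-T\|_F\le2\alpha$. If $c'\in\Lambda_i$ with $i\ne l$, then consecutive terms of
$$Sc',\quad S_ic',\quad S_{i-1}v_i,\quad S_0v_i$$
differ by at most $\alpha$. Hence $\|Sc'-Tx\|_\infty\le2\lambda+4\alpha$.

To treat $\Lambda_l$, put $u'=S_{l-1}v_l$. Then $\|u'-u\|_\infty\le2\alpha$, so each point of $[u',w]$ is within $2\alpha$ of $[u,w]\subset[Tx,w]$. For $c'\in\Lambda_l$, $(H_L)$ and (5) give
$$\operatorname{dist}(Sc',[Tx,w])\le\alpha+(2\lambda+\beta)+2\alpha\le2\lambda+\delta.$$
They also give
$$\|Sc-w\|_\infty\le\alpha+(1-\lambda)^L\|u'-w\|_\infty+\beta\le(1-\lambda)^{L+1}\|Tx-w\|_\infty+\delta.$$
This proves $(H_{L+1})$. □

We now describe the norms used in the construction. Let $E$ be a separable Daugavet space, $\{z_k\}_{k\ge1}$ a dense sequence in $S_E$, and $0<\varepsilon\le1$. Put $\theta=(1+\varepsilon)^{-1/2}$, so that $\theta^{-1}\le3/2$. For $u\in\ell_\infty$ define
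$$\sigma(u)=\Big(\sum_k2^{-k}u_k^2\Big)^{1/2},\qquad\nu(u)=\big(\|u\|_\infty^2+\varepsilon\sigma(u)^2\big)^{1/2}.$$
The norm $\nu$ is monotone in the $|u_k|$, and $\|u\|_\infty\le\nu(u)\le\theta^{-1}\|u\|_\infty$.

Let $P_d$ be the projection onto the first $d$ coordinates. Then $\nu(P_du)\uparrow\nu(u)$. Moreover,
$$\sup_{k>d}|u_k|\le\tfrac12\quad\Longrightarrow\quad\nu(u)\le\max\{1,\ \nu(P_du)+2^{-d/2}\},\tag{6}$$
because either $\|u\|_\infty\le1/2$ or $\|u\|_\infty=\|P_du\|_\infty$.

Choose $h_k\in S_{E^*}$ with $h_k(z_k)=1$. The operator $H=(h_k)$ is an isometry into $\ell_\infty$. Call $T=(g_k)\in\mathcal L$ *admissible* if
$$g_k(z_k)>\tfrac14\ \text{ for all }k,\qquad g_k=\tfrac13h_k\ \text{ for all large }k.$$
The operators $H_m=(\theta h_1,\dots,\theta h_m,\frac13h_{m+1},\frac13h_{m+2},\dots)$ are admissible, and
$$N_0(x):=\sup_m\nu(H_mx)=\theta\big(\|x\|^2+\varepsilon\sigma(Hx)^2\big)^{1/2}.$$
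An *admissible norm* is the maximum of $N_0$ and finitely many functions $\nu\circ R$ with $R$ admissible. Every admissible norm $N$ satisfies
$$\theta\|x\|\le N(x)\le\theta^{-1}\|x\|.\tag{7}$$
Balls and distances in $E$ continue to refer to the original norm.

**Lemma 3.3.** *Let $N$ be an admissible norm and $N(x)=N(y)=1$. Let $F\subset E$ be finite-dimensional and $0<\delta<1$. There are an admissible norm $N'\ge N$ and a finite set $\Lambda\subset\frac32B_E$ such that*

(i) *$N'(v)\le N(v)+\delta\|v\|$ for $v\in F$;*

(ii) *$\operatorname{dist}(x,\operatorname{co}\Lambda)\le\delta$;*

(iii) *$N'(c)\le1+\delta$ and $N'(c+y)\ge2-\delta$ for $c\in\Lambda$.*

*Proof.* Put $\eta=\delta/8$, and let $\mathcal R$ be the finite set of operators used to define $N$. Choose $T=(g_k)$ in $\mathcal R\cup\{H_m:m\ge1\}$ with $\nu(Ty)>1-\eta$. Take $d$ so large that

- $2^{-d/2}\le\eta$ and $\nu(P_dTy)>1-\eta$;
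- for $k>d$, the $k$th coordinate of $T$ and of each $R\in\mathcal R$ is $h_k/3$.

Choose $0<\eta'\le\eta$ with $g_k(z_k)-\eta'>1/4$ for $k\le d$. Enlarge $F$ to contain $x,y,z_1,\dots,z_d$. Let
$$U=\{c:\|P_dR(c-x)\|_\infty<\eta\text{ for all }R\in\mathcal R\cup\{H\}\},\qquad r=\max\{1,\|x\|\}\le\tfrac32.$$

Apply Lemma 3.2 with tolerance $\eta'$. It gives a set $\Lambda$ satisfying (ii). Since $\|Ty\|_\infty\le N(y)=1$, it also gives, for each $c\in\Lambda$, an operator $S_c$ corresponding to $T$ and $w=Ty$. Put
$$T_c=P_dS_c+(I-P_d)T.$$
Then $T_c\in\mathcal L$ and $\|T_c-T\|_F\le\eta'$, so $T_c$ is admissible. Let $N'$ be the maximum of $N$ and the functions $\nu\circ T_c$, $c\in\Lambda$. Since $\nu\circ T\le N$, (i) holds.

We have $\|S_c(c+y)-2Ty\|_\infty\le3\eta$. Therefore
$$N'(c+y)\ge\nu(P_dS_c(c+y))\ge2\nu(P_dTy)-6\eta\ge2-\delta.$$

It remains to bound $N'(c')$ for $c'\in\Lambda$. If $R\in\mathcal R$, then $\nu(P_dRc')\le1+2\eta$, because $c'\in U$ and $\nu(Rx)\le1$. The same bound holds for $R=T_c$, because $S_cc'$ is within $\eta$ of $[Tx,Ty]$, on which $\nu\le1$. In both cases the remaining coordinates of $Rc'$ have modulus at most $\|c'\|/3\le1/2$. Thus (6) gives $\nu(Rc')\le1+3\eta$.

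Finally, $\sigma(H(c'-x))\le\eta+3\cdot2^{-d/2}\le4\eta$, so
$$N_0(c')\le\theta\big(r^2+\varepsilon\sigma(Hx)^2\big)^{1/2}+4\eta.$$
If $r=\|x\|$, the first term is $N_0(x)\le1$. If $r=1$, it is at most $\theta(1+\varepsilon)^{1/2}=1$. This proves (iii). □

**Theorem 3.4.** *Let $E$ be a separable real Banach space with the Daugavet property. Let $\{z_k\}$ be dense in $S_E$ and $0<\varepsilon\le1$. There is a norm $|\cdot|$ on $E$ such that*

(i) *$\|x\|\le|x|\le(1+\varepsilon)\|x\|$ for all $x\in E$;*

(ii) *$(E,|\cdot|)$ has the Daugavet property;*

(iii) *whenever $\|z-z_k\|\le1/8$,*
$$|x+tz|^2+|x-tz|^2\ge2|x|^2+2^{-k-5}\varepsilon t^2\qquad(x\in E,\ t\in\mathbb R).\tag{8}$$

*In particular, $(E,|\cdot|)$ is uniformly convex in every direction.*

*Proof.* Choose pairs $(a_n,b_n)$ of nonzero vectors such that every point of $E\times E$ is a cluster point of the sequence. Start from $N_0$. Given $N_{n-1}$, apply Lemma 3.3 with
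$$x_n=\frac{a_n}{N_{n-1}(a_n)},\quad y_n=\frac{b_n}{N_{n-1}(b_n)},\quad F=\operatorname{span}\bigcup_{i<n}\Lambda_i,\quad\delta=2^{-n}.$$
Call the resulting norm and set $N_n$ and $\Lambda_n$. The norms increase to a norm $N_\infty$ satisfying (7). Put $|\cdot|=\theta^{-1}N_\infty$. Then (i) holds.

Next we prove (ii). By Lemma 3.3, every $c\in\Lambda_n$ satisfies
$$N_\infty(c)\le1+2^{-n}+\tfrac32\sum_{i>n}2^{-i}\le1+3\cdot2^{-n},\qquad N_\infty(c+y_n)\ge2-2^{-n}.\tag{9}$$
Let $f\in E^*$ and $y\in E$ have norm one with respect to $N_\infty$, and let $\tau>0$. Choose $x$ with $N_\infty(x)=1$ and $f(x)>1-\tau$. Along a subsequence, $(a_n,b_n)\to(x,y)$. The $N_n$ are uniformly Lipschitz and converge pointwise, so $(x_n,y_n)\to(x,y)$ along the same subsequence.

Let $c_n$ maximize $f$ on $\Lambda_n$. By Lemma 3.3(ii), $\liminf f(c_n)\ge f(x)$ along the subsequence. In view of (9), the vector $c_n/(1+3\cdot2^{-n})$ satisfies Lemma 2.1(b) for $N_\infty$ when $n$ is a large term of the subsequence. This proves (ii).

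Finally, let $\|z-z_k\|\le1/8$ and let $T=(g_i)$ be admissible. Then $g_k(z)\ge1/8$. Convexity of $\|\cdot\|_\infty^2$ and the parallelogram law for $\sigma$ give
$$\nu(T(x+tz))^2+\nu(T(x-tz))^2\ge2\nu(Tx)^2+2\varepsilon t^2\sigma(Tz)^2\ge2\nu(Tx)^2+2^{-k-5}\varepsilon t^2.$$
The norm $N_\infty$ is a supremum of such functions $\nu\circ T$, and the last term does not depend on $T$. Hence (8) holds for $N_\infty$, and so for $|\cdot|$. Every $z\in S_E$ is within $1/8$ of some $z_k$, so (8) implies UCED. □

The next statement is modelled on the category theorem of Fabian, Zajíček and Zizler [8]. Give the equivalent norms on $E$ the complete metric $\sup_{x\ne0}|\log(N(x)/N'(x))|$. By (1), the Daugavet norms form a closed subset $\mathcal D$.

**Corollary 3.5.** *If $E$ is a separable real Daugavet space, then the UCED norms are residual in $\mathcal D$.*

*Proof.* By the Banach category theorem it suffices to prove this near each point of $\mathcal D$. Denote that point by $\|\cdot\|$, and let $\mathcal V\subset\mathcal D$ be the open ball of radius $\log2$ about it. Take $\{z_k\}$ dense in $S_E$. Let $\mathcal G_{k,m}$ consist of those $N\in\mathcal V$ for which
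$$\inf\{N(x+z)^2+N(x-z)^2-2N(x)^2:\|x\|\le m,\ \|z-z_k\|\le\tfrac1{32}\}>0.$$
This set is open. To see that it is dense in $\mathcal V$, apply Theorem 3.4 to $N\in\mathcal V$ and the sequence $z_k/N(z_k)$, noting that $N(z-z_k)/N(z_k)\le4\|z-z_k\|$.

Suppose that $N\in\mathcal V$ is not UCED. Then there are $z\in S_E$, $t>0$ and vectors $u_n$ with $N(u_n\pm tz)\le1$ and $N(u_n)\to1$. Taking $x=u_n/t$ shows that $N\notin\mathcal G_{k,m}$ for some $k,m$. Thus every member of $\bigcap_{k,m}\mathcal G_{k,m}$ is UCED. □

To obtain smoothness as well, we enlarge the space instead of renorming it.

**Lemma 3.6.** *Let $Y$ be smooth and uniformly convex, $V$ a dense subset of $B_Y$, and $1<p\le2$. Put $\Gamma=V\times\mathbb N$, and let $d_{v,i}$ be the unit vectors of $\ell_p(\Gamma)$. For $y\in Y$ and $a\in\ell_p(\Gamma)$ define*
$$\Omega(a)=p^{-2}\sum_{(v,i)\in\Gamma}|a_{v,i}|^{p-1}a_{v,i}\,v,\qquad G(y,a)=\|y-\Omega(a)\|^p+\|a\|^p.$$
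*Then $\{G\le1\}$ is the unit ball of an equivalent smooth and uniformly convex norm on $Y'=Y\oplus\ell_p(\Gamma)$. The space $Y$ is isometric to the 1-complemented subspace $Y\oplus\{0\}$. Moreover:*

(i) *$(1-\|a\|^p)^{1/p}+\|(\Omega(a),a)\|\le1+2(p-1)$ if $\|a\|\le1$;*

(ii) *the unit vectors $e_{v,i}=(p^{-2}v,d_{v,i})$ converge weakly to $p^{-2}v$ as $i\to\infty$, and $\|y+e_{v,i}\|\ge2^{1/p^2}$ for $y\in S_Y$.*

*Proof.* By Hölder's inequality and dominated convergence, $\Omega$ is Lipschitz on bounded sets and Gâteaux differentiable. So is $G$. In either summand write
$$\Delta(u_1,u_2)=\tfrac12\|u_1\|^p+\tfrac12\|u_2\|^p-\big\|\tfrac{u_1+u_2}2\big\|^p.$$
Both functions $|t|^p\pm|t|^{p-1}t$ are convex. Hence
$$\big\|\tfrac12\Omega(a_1)+\tfrac12\Omega(a_2)-\Omega\big(\tfrac{a_1+a_2}2\big)\big\|\le p^{-2}\Delta(a_1,a_2).\tag{10}$$

Let $x_j=(u_j+\Omega(a_j),a_j)$ satisfy $G(x_j)\le1$ for $j=1,2$. Put $b=\|(u_1+u_2)/2\|$ and $D=\Delta(a_1,a_2)$, so that $b^p+D\le1$. The derivative of $t^{1/p}$ is at least $1/p$ on $(0,1]$, so $(b+D/p^2)^p\le b^p+D/p$. With (10) this yields
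$$G\big(\tfrac{x_1+x_2}2\big)\le\tfrac12G(x_1)+\tfrac12G(x_2)-\Delta(u_1,u_2)-\big(1-\tfrac1p\big)\Delta(a_1,a_2).\tag{11}$$
Thus $\{G\le1\}$ is convex, and $G$ is convex on it. It is also a closed, bounded, symmetric neighbourhood of zero, so it defines an equivalent norm. Its boundary is $\{G=1\}$, because $(u,a)\mapsto(u+\Omega(a),a)$ is a homeomorphism.

If the norms of the midpoints tend to one along a sequence of such pairs, both $\Delta$-terms in (11) tend to zero. Uniform convexity of $Y$ and $\ell_p(\Gamma)$ then gives $x_1-x_2\to0$. So $Y'$ is uniformly convex.

If $G(x)=1$, convexity on $[0,x]$ gives $G'(x)x\ge1$. A functional supporting the ball at $x$ is nonpositive on $\{h:G'(x)h<0\}$, and is therefore a multiple of $G'(x)$. So $Y'$ is smooth.

Clearly $G(y,0)=\|y\|^p$. If $G(y,a)\le1$ and $s=\|a\|$, then $\|y\|\le(1-s^p)^{1/p}+s^p/p\le1$. Hence the projection onto $Y$ has norm one.

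In (i) we may assume $s=\|a\|>0$. Then
$$(\Omega(a),a)=s\,(\Omega(a/s),a/s)+(s^p-s)\,(\Omega(a/s),0)$$
has norm at most $s+(s-s^p)\le s+p-1$. Also $(1-s^p)^{1/p}+s\le2^{1-1/p}\le p$. Together these give (i).

In (ii), the weak convergence holds because $p>1$. For $s=2^{-1/p^2}$ we have $G(s(y+e_{v,i}))\ge s^{p^2}+s^p\ge1$, which gives the lower bound. □

**Theorem 3.7.** *Every smooth and uniformly convex real Banach space $E$ is isometric to a 1-complemented subspace of a smooth UCED Banach space $X$ with the Daugavet property. If $E$ is separable, $X$ can be taken separable.*

*Proof.* Let $Y_0=E$. Obtain $Y_n$ from $Y_{n-1}$ by Lemma 3.6 with $p=1+2^{-n}$, taking $V$ countable in the separable case. Let $X$ be the completion of $\bigcup_nY_n$. Composing the projections gives a norm-one projection onto $E$. Since the exponents tend to one, Lemma 3.6(ii) gives condition (b) of Lemma 2.1. Thus $X$ is a Daugavet space.

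We first study the sets
$$\Sigma_k(x)=\{y\in Y_k:\|x-y\|\le1\},$$
and write $d_k(x)=\operatorname{dist}(x,Y_k)$. We claim that for $x\in Y_n$ with $n\ge k$, the set $\Sigma_k(x)$ is either empty or a closed ball of $Y_k$ whose radius $r\ge0$ satisfies
$$r+d_k(x)\le1+2\sum_{k<i\le n}2^{-i}.$$
This is clear for $n=k$. For $n>k$, write $x=(u+\Omega(a),a)$. If $\Sigma_k(x)$ is nonempty, it equals $\{y\in Y_k:\|u-y\|\le\varrho\}$, where $\varrho=(1-\|a\|^p)^{1/p}$. By induction and scaling (or trivially, if $\varrho=0$), it is a ball with
$$r+d_k(u)\le\varrho+2\sum_{k<i<n}2^{-i}.$$
Lemma 3.6(i) completes the induction.

Now let $x,x'\in X$ satisfy $d_k(x),d_k(x')<1-\beta$, where $\beta>0$, and put $s=\|x-x'\|$. Choose $y_0\in Y_k$ with $\|x-y_0\|\le1-\beta$. For $y'\in\Sigma_k(x')$, the point $(\beta y'+sy_0)/(\beta+s)$ lies in $\Sigma_k(x)$ and is within $2s/\beta$ of $y'$. By symmetry, the two sets are at Hausdorff distance at most $2s/\beta$.

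The Hausdorff distance between two balls is the distance between their centres plus the difference of their radii. By approximation, $\Sigma_k(x)$ is therefore a ball for every $x\in X$ with $d_k(x)<1$. Its centre $\pi_k(x)$ and radius $r_k(x)\le1$ satisfy
$$1\le r_k(x)+d_k(x)\le1+2^{1-k},\tag{12}$$
where the lower bound follows from the triangle inequality. If $d_k(x),d_k(x')<1-\beta$, then
$$\|\pi_k(x)-\pi_k(x')\|+|r_k(x)-r_k(x')|\le2\|x-x'\|/\beta.\tag{13}$$

Next we show that $X$ is smooth. Let $x\in S_X$ and $g,g'\in Jx$. For large $k$ we have $d_k(x)<1$, so the restrictions of $g$ and $g'$ to $Y_k$ are nonzero. Both attain their minimum over the nondegenerate ball $\Sigma_k(x)$ at $0$. As $Y_k$ is smooth, they are proportional. This holds for all large $k$, and $g(x)=g'(x)=1$. Hence $g=g'$.

Finally we show that $X$ is UCED. Fix $z$ with $0<\lambda=\|z\|\le1$. It suffices to bound $\|x\|$ away from one whenever $\|x\pm z\|\le1$. Put $\eta=\lambda^2/20$, and choose $k$ and $y\in Y_k$ with $2^{1-k}\le\eta$ and $\|z-y\|\le\eta$.

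The ball $\Sigma_k(x/(1+\eta))$ contains $\pm y/(1+\eta)$. So (12) gives $\|y\|+d_k(x)\le(1+\eta)^2$. Consequently $d_k<1-\lambda/2$ at the points $x$, $x\pm y$ and $x\pm z$.

Write $\pi_\pm=\pi_k(x\pm z)$ and $r_\pm=r_k(x\pm z)$, so that $\lambda/2\le r_\pm\le1$. Since $\Sigma_k(x\pm y)=\Sigma_k(x)\pm y$, (13) gives
$$\|\pi_+-\pi_-\|-|r_+-r_-|\ge2\|y\|-8\eta/\lambda\ge\lambda.$$
The vectors $u_\pm=\pi_\pm/r_\pm$ lie in $B_{Y_k}$, because $0\in\Sigma_k(x\pm z)$. The last inequality shows that $\|u_+-u_-\|\ge\lambda$. By uniform convexity of $Y_k$, we get $\|(u_++u_-)/2\|\le1-\delta$, where $\delta\in(0,1]$ depends only on $k$ and $\lambda$.

Let $g\in S_{X^*}$ satisfy $g(x)=\|x\|$, and put $b=\|g|_{Y_k}\|$. Maximizing $g(x\pm z-w)$ over $w\in\Sigma_k(x\pm z)$ gives
$$1\ge g(x\pm z)+r_\pm\big(b-g(u_\pm)\big).$$
Replacing $r_\pm$ by $\lambda/2$ and averaging, we obtain $1-\|x\|\ge\lambda b\delta/2$. On the other hand, some $y_0\in2B_{Y_k}$ satisfies $\|x-y_0\|<1-\lambda/2$, so $\|x\|\le1-\lambda/2+2b$. Use the first bound if $b\ge\lambda/8$ and the second otherwise. In both cases $\|x\|\le1-\lambda^2\delta/16$. □

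**Remark 3.1.** We record the scope of the results and the origin of the ingredients.

(i) Separability cannot be dropped from Theorem 3.4. The Daugavet space $\ell_\infty/c_0$ has no equivalent strictly convex norm [3]. By [10], UCED cannot be replaced by weak local uniform rotundity either.

(ii) We do not know whether the norm in Theorem 3.4 can always be chosen smooth. Thus that theorem does not contain all the conclusions of [5] for $L_1$.

(iii) The norm $\nu$ is the classical UCED renorming of $\ell_\infty$ [6, 18]. Adding a single Hilbertian term to the square of the norm of $E$ would destroy the Daugavet property. Lemma 3.2 lets us use infinitely many such terms with a common lower bound in each direction.

(iv) Successive enlargements were used in [10] to build strictly convex examples that are not complete. In Theorem 3.7 the shape of the sets $\Sigma_k(x)$ carries the geometry to the completion. This shape is related to Lima's semi-$L$-summands [13], and (10) is a delta-convexity inequality in the sense of [17].

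## 4. Applications

We return to the estimate (3) and the curve (2).

**Proposition 4.1.** *Let $E$ be a real Banach space. Consider operators $M=I-K$ that are strongly positive with coefficient $\bar\gamma$.*

(a) *If $E$ is a Daugavet space, then* (3) *holds for all such $M$ with $K$ weakly compact and all $\rho\in(0,1]$.*

(b) *If* (3) *holds for all such $M$ with $K$ of rank one and all $\rho\in(0,1]$, then $E$ is a Daugavet space.*

(c) *If $E$ is uniformly convex and $\dim E\ge2$, there are such $M$ and $\bar\gamma$, with $K$ of rank one, for which* (3) *fails for every $\rho\in(0,1)$.*

*Proof.* Strong positivity means that $0<\bar\gamma\le1-\omega(K)$.

(a) Lemmas 2.1 and 2.3 give $\omega(K)=\|K\|$. Hence $\|I-\rho M\|\le1-\rho+\rho\|K\|\le1-\rho\bar\gamma$.

(b) For $\|K\|<1$, take $\bar\gamma=1-\omega(K)$ and $\rho=1$. This gives $\|K\|\le\omega(K)$, and by homogeneity the same holds for every rank-one $K$. Since $\|I+K\|\ge1+\omega(K)$, (1) follows.

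(c) Take $K$ of rank one with $K^2=0$ and $\|K\|<1$. Put $\omega=\omega(K)\ge0$ and $\bar\gamma=1-\omega$. Suppose that (3) holds for some $\rho\in(0,1)$. Then $\|I+tK\|\le1+t\omega$ for $t=\rho/(1-\rho)$.

Choose $x_n\in S_E$ and $j_n\in Jx_n$ with $\langle Kx_n,j_n\rangle\to\omega$. The vectors $y_n=(x_n+tKx_n)/(1+t\omega)$ lie in $B_E$, and $\langle x_n+y_n,j_n\rangle\to2$. Uniform convexity gives $Kx_n-\omega x_n\to0$, so $K^2=0$ forces $\omega=0$. But then $\|I+ntK\|=\|(I+tK)^n\|\le1$ for all $n$, which is impossible. □

Theorems 2.4 and 3.4 give the following.

**Corollary 4.2.** *Every separable real Daugavet space has, for each $\varepsilon>0$, a $(1+\varepsilon)$-equivalent Daugavet norm with normal structure. For this norm, every nonexpansive self-map of a nonempty weakly compact convex set has a fixed point.*

By Alspach's example [1], the fixed point conclusion fails for the usual norm of $L_1[0,1]$. It therefore also fails for $C[0,1]$, which contains $L_1[0,1]$ isometrically.

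Our last result uses (3) and UCED together, through Edelstein's asymptotic centre argument [7]. It applies to all the spaces of Theorems 3.4 and 3.7.

**Theorem 4.3.** *Let $E$ be a real UCED Daugavet space, $C\subset E$ a weakly compact convex set, and $T:E\to C$ nonexpansive. Let $M$ be strongly positive with coefficient $\bar\gamma$, with $M-I$ weakly compact. Let $f:E\to E$ be nonexpansive, for instance a Meir–Keeler contraction, and let $0\le\eta<\bar\gamma$.*

*Then* (2) *has a unique solution $x_t$ for each $t\in(0,1)$. For every sequence $t_n\to0$ in $(0,1)$, the function $R(c)=\limsup_n\|x_{t_n}-c\|$ has a unique minimizer on $C$, and this point is fixed by $T$.*

*Proof.* By Proposition 4.1(a), the right side of (2) has Lipschitz constant at most $1-t(\bar\gamma-\eta)$. So $x_t$ exists and is unique. We have $\eta<\bar\gamma\le1$ and
$$\|x_t\|\le\eta\big(\|x_t\|+\|f(0)\|\big)+\sup_{c\in C}\|c\|,$$
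so the curve is bounded. Hence $x_t-Tx_t=t(\eta f(x_t)-MTx_t)\to0$ as $t\to0$.

The function $R$ is convex and continuous, so it attains a minimum $R_0$ on $C$. Suppose that $c\ne c'$ are minimizers. Then $R_0>0$. Divide $x_{t_n}-c$ and $x_{t_n}-c'$ by $\max\{R_0,\|x_{t_n}-c\|,\|x_{t_n}-c'\|\}$, which tends to $R_0$. Uniform convexity in the direction $c-c'$ gives $R((c+c')/2)<R_0$, a contradiction.

Finally, the minimizer $c$ satisfies $R(Tc)\le R(c)$, so $Tc=c$. □

In particular, $T$ may be the resolvent of an $m$-accretive operator $A$ with relatively weakly compact domain. The minimizer is then a zero of $A$.

## References

[1] D.E. Alspach, A fixed point free nonexpansive map, *Proc. Amer. Math. Soc.* **82** (1981), 423–424.

[2] F.F. Bonsall, J. Duncan, *Numerical Ranges of Operators on Normed Spaces and of Elements of Normed Algebras*, Cambridge University Press, 1971.

[3] J. Bourgain, $\ell^\infty/c_0$ has no equivalent strictly convex norm, *Proc. Amer. Math. Soc.* **78** (1980), 225–226.

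[4] G. Cai, C.S. Hu, Strong convergence theorems of a general iterative process for a finite family of $\lambda_i$-strict pseudo-contractions in $q$-uniformly smooth Banach spaces, *Comput. Math. Appl.* **59** (2010), 149–160.

[5] S. Dantas, J.K. Kaasik, Y. Perreau, A strictly convex and smooth Banach space with the Daugavet property, arXiv:2609.12562 (2026).

[6] M.M. Day, R.C. James, S. Swaminathan, Normed linear spaces that are uniformly convex in every direction, *Canad. J. Math.* **23** (1971), 1051–1059.

[7] M. Edelstein, The construction of an asymptotic center with a fixed-point property, *Bull. Amer. Math. Soc.* **78** (1972), 206–208.

[8] M. Fabian, L. Zajíček, V. Zizler, On residuality of the set of rotund norms on a Banach space, *Math. Ann.* **258** (1982), 349–351.

[9] V.M. Kadets, Some remarks concerning the Daugavet equation, *Quaestiones Math.* **19** (1996), 225–235.

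[10] V. Kadets, M. Martín, J. Merí, R. Payá, Convexity and smoothness of Banach spaces with numerical index one, *Illinois J. Math.* **53** (2009), 163–182.

[11] V.M. Kadets, R.V. Shvidkoy, G.G. Sirotkin, D. Werner, Banach spaces with the Daugavet property, *Trans. Amer. Math. Soc.* **352** (2000), 855–873.

[12] W.A. Kirk, A fixed point theorem for mappings which do not increase distances, *Amer. Math. Monthly* **72** (1965), 1004–1006.

[13] Å. Lima, Intersection properties of balls and subspaces in Banach spaces, *Trans. Amer. Math. Soc.* **227** (1977), 1–62.

[14] O. Nygaard, M. Põldvere, S. Troyanski, T. Viil, Strictly convex renormings and the diameter 2 property, arXiv:2212.13606.

[15] C.C. Okeke, F.U. Ogbuisi, O.T. Mewomo, Strong convergence result for Meir-Keeler contractions and a countable family of accretive operators in Banach spaces with applications, *Ann. Univ. Craiova Math. Comput. Sci. Ser.* **46** (2019), no. 2, 236–253.

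[16] R.V. Shvydkoy, Geometric aspects of the Daugavet property, *J. Funct. Anal.* **176** (2000), 198–212.

[17] L. Veselý, L. Zajíček, Delta-convex mappings between Banach spaces and applications, *Dissertationes Math.* **289** (1989).

[18] V. Zizler, On some rotundity and smoothness properties of Banach spaces, *Dissertationes Math.* **87** (1971).
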